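\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{A sharp threshold for de-noising\\ in the kernel learning gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Ruan proved that the gradient flow of the kernel learning problem suppresses independent Gaussian noise variables monotonically. We extend this to the largest possible class of noise. To each noise law and each positive weight on the noise directions we attach a critical ridge parameter $\lambda_*\in[0,\infty]$. The weighted size of the noise is a Lyapunov functional for all signals if and only if $\lambda\geq\lambda_*$. For $\lambda>\lambda_*$ and a zero-free characteristic function, the noise decays exponentially along every trajectory with nonzero predictor, bounded or not. The threshold is zero for all self-decomposable laws and for some laws which are not infinitely divisible, and it is small for lightly contaminated Gaussians. We also show that monotonicity in every direction characterizes Gaussian noise, and we give conditions for the whole trajectory to converge.
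\end{abstract}

\section{Introduction}

\subsection{The kernel learning problem}

Let $X$ be a random vector with non-degenerate covariance in a $d$-dimensional real vector space $V$, and let $Y$ be a complex random variable. We give $V$ the inverse covariance inner product and identify $V$ with its dual, so that $X$ has identity covariance. Fix a positive, rotationally invariant probability density $k$ on $V$, and write $dk=k(\omega)d\omega$. The kernel $K(x)=\int e^{i\ip{\omega}{x}}dk=\cK(|x|^2)$ has the reproducing kernel Hilbert space (RKHS)
\[
\cH=\Big\{f(x)=\int_V b(\omega)e^{i\ip{\omega}{x}}dk:\ b\in L^2(k)\Big\},\qquad \norm{f}_\cH=\norm{b}_{L^2(k)}.
\]
We call $b$ the \emph{coefficient} of $f$. Given a ridge parameter $\lambda>0$ and $U\in\End(V)$, put
\[
I(f,U)=\frac12\E|Y-f(UX)|^2+\frac\lambda2\norm{f}_\cH^2,\qquad J(U)=\min_{f\in\cH}I(f,U).
\]
By rotational invariance $J(U)=\cJ(\Sigma)$ is a function of $\Sigma=U^TU$, which ranges over the cone $Sym^2_{\geq0}$ of positive semi-definite forms. Minimizing $\cJ$ is the \emph{kernel learning problem} of \cite{LRstatic}. Translating $X$ does not change $J$, so we take $\E X=0$.

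\subsection{The gradient flow}

Li and Ruan \cite{LR} introduced the Riemannian gradient flow
\begin{equation}\label{eqn:flow}
\frac{d\Sigma}{dt}=-\frac12\big(\Sigma\,D\cJ(\Sigma)+D\cJ(\Sigma)\,\Sigma\big),
\end{equation}
which is the image of the Euclidean flow $dU/dt=-\frac14\nabla J(U)$. Assuming eight moments of $X$ and bounds on $\cK'$ and $\cK''$, they proved long time existence and, for continuous $X$, subsequential convergence to a stationary point.

Their central result concerns noise. Take an orthogonal splitting
\[
V=W\oplus W',\qquad X=Z+S,
\]
and call $Z\in W$ the \emph{noise} and $S\in W'$ the \emph{signal}. A response $Y\in L^2$ is \emph{admissible} if $\E[Y|X]$ is a function of $S$. By \cite[Theorems 1.4 and 5.6]{LR}, if $Y$ is admissible and $Z$ is Gaussian and independent of $S$, then $|w|^2_{\Sigma(t)}=\ip{w}{\Sigma(t)w}$ is non-increasing for each $w\in W$. It decays exponentially if in addition $\cJ(\Sigma(0))<\frac12\E|Y|^2$ and the trajectory stays in a compact set.

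For general independent noise, it is known that \emph{global minimizers} vanish on $W$ \cite{CLLR}. As $\cJ$ is not convex, this does not control the flow. We ask for which noise the flow has a Lyapunov functional measuring the size of $\Sigma$ on $W$. Further comparison with earlier work is in the postscript.

\begin{Def}
Let $A$ be a symmetric endomorphism of $W$, extended by zero on $W'$. For given $X$, $k$ and $\lambda$, we call $A$ a \emph{Lyapunov weight} if $\Tr(A\Sigma(t))$ is non-increasing along (\ref{eqn:flow}), for all admissible $Y$ and all initial data.
\end{Def}

The theorem of Li and Ruan says that for Gaussian noise each $w\otimes w$ is a Lyapunov weight. To control all of the noise, one positive definite weight such as the identity $I_W$ is enough.

\subsection{The critical ridge parameter}

Let $\varphi(\xi)=\E e^{i\ip{\xi}{Z}}$ and $\Omega=\{\xi\in W:\varphi(\xi)\neq0\}$. Write $\varphi_A(\xi)=\ip{A\xi}{\nabla\varphi(\xi)}$, where the pairing is extended bilinearly. For $\xi,\eta\in\Omega$ set
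\begin{equation}\label{eqn:N}
\begin{gathered}
\psi=\varphi_A/\varphi,\qquad g=-\re\psi,\\
N(\xi,\eta)=\varphi_A(\xi-\eta)-\varphi(\xi-\eta)\big(\psi(\xi)+\overline{\psi(\eta)}\big).
\end{gathered}
\end{equation}
The kernel $N$ is Hermitian, and $N(\xi,\xi)=2g(\xi)$. For Gaussian noise, $g(\xi)=\ip{A\xi}{\xi}$ and $N(\xi,\eta)=2\ip{A\xi}{\eta}\varphi(\xi-\eta)$.

A \emph{test pair} $(M,b)$ consists of a linear surjection $M:V\to W$ and a bounded measurable $b:V\to\C$, such that $M(\{b\neq0\})$ lies in a compact subset of $\Omega$. We define
\[
\cD_\lambda(M,b)=\iint N(M\omega,M\omega')b(\omega)\overline{b(\omega')}\,dk\,dk'+2\lambda\int g(M\omega)|b(\omega)|^2dk.
\]

\begin{Def}
If $\Omega$ has full Lebesgue measure, the \emph{critical ridge parameter} is
\[
\lambda_*(A)=\inf\{\lambda>0:\ \cD_\lambda(M,b)\geq0\text{ for all test pairs}\}\in[0,\infty].
\]
Otherwise we set $\lambda_*(A)=\infty$.
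\end{Def}

This number depends only on $A$, the kernel, and the law of $Z$.

\subsection{Main theorem}

\textbf{Assumptions}. Throughout, $\E|X|^4+\E|Y|^2<\infty$ and $\int|\omega|^2dk<\infty$.

These are weaker than the assumptions of \cite{LR}. They still give a unique global flow on $Sym^2_{\geq 0}$ which preserves the rank (Proposition \ref{prop:existence}).

\begin{thm}\label{thm:main}
(Sharp threshold. See Sections \ref{sect:monotonicity} and \ref{sect:necessity})
\begin{enumerate}
\item If $Z$ is independent of $S$ and $\lambda\geq\lambda_*(A)$, then $A$ is a Lyapunov weight.
\item Conversely, suppose $S$ has full support in $W'$ and $\dim W'\geq\dim W$. If $A$ is a Lyapunov weight which is positive definite on $W$, then $Z$ is independent of $S$ and $\lambda\geq\lambda_*(A)$.
\end{enumerate}
\end{thm}

Above the threshold the noise is removed at an exponential rate. Write $\Delta=\E|Y|^2-2\cJ(\Sigma(0))\geq0$. When $\Delta=0$ the predictor is zero and the flow does not move.

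\begin{thm}\label{thm:decay}
(See Section \ref{sect:decay}) Suppose $Z$ is independent of $S$, $\varphi$ has no zeros, $A$ is positive definite on $W$, and $\lambda>\lambda_*(A)$. If $Y$ is admissible and $\Delta>0$, then
\[
\Tr(A\Sigma(t))\leq e^{-ct}\Tr(A\Sigma(0)),\qquad t\geq0,
\]
where $c>0$ depends only on $k$, $A$, $\lambda$, the law of $Z$, $\E|Y|^2$, $\Delta$ and $\Tr(A\Sigma(0))$.
\end{thm}

The trajectory may be unbounded, and the rate does not otherwise depend on the law of the signal. In these respects the theorem improves on \cite{LR} even for Gaussian noise; see also Remark \ref{rmk:rate}.

We next locate the threshold. Recall that $Z$ is \emph{self-decomposable} if for every $s>0$ it has the law of $e^{-s}Z+R_s$, for some $R_s$ independent of $Z$. Such laws are infinitely divisible, so $\varphi$ has no zeros. They include the Laplace, logistic, gamma, log-normal and Student laws, and vectors with independent coordinates of these types \cite{Sato,SvH}. (Our moment assumption requires a Student law to have more than four degrees of freedom.)

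\begin{thm}\label{thm:values}
(See Section \ref{sect:values})
\begin{enumerate}
\item $\lambda_*(A)=0$ if and only if $\Omega$ has full measure and $N$ is a positive semi-definite kernel on $\Omega$. This holds for $A=I_W$ if $Z$ is self-decomposable, and for all $A\geq0$ if $Z$ is Gaussian.
\item There is a law on $\R$ with zero-free $\varphi$ and $\lambda_*(I_W)=0$, which is not infinitely divisible.
\item Let $Z$ be an invertible affine image of $G+B$, where $G$ is standard Gaussian and $B$ is independent of $G$. Suppose $B$ has law $(1-\epsilon)\delta_0+\epsilon\mu$, where $\epsilon<\frac12$ and $\mu$ is any law with $\int\ip{e}{y}^2d\mu(y)\leq\tau^2$ for all unit vectors $e$. Then $\varphi$ has no zeros, and
\[
\lambda_*(I_W)\leq\frac{\theta}{1-\theta}\qquad\text{whenever}\quad\theta:=\frac{\epsilon(1-\epsilon)\tau^2}{(1-2\epsilon)^2}<1.
\]
\item If $Z$ is not Gaussian and $\E e^{a|Z|^2}<\infty$ for some $a>0$, then $\lambda_*(A)>0$ for every positive definite $A$.
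\item If $s\mapsto|\varphi(e^{-sA}\xi)|$ fails to be non-decreasing for some $\xi$, then $\lambda_*(A)=\infty$.
\end{enumerate}
\end{thm}

Part 1 and Theorem \ref{thm:main} recover the monotonicity theorem of \cite{LR}. By parts 3 and 4, a Gaussian with a light bounded contamination has $0<\lambda_*(I_W)<\infty$, so there is a true transition in $\lambda$. Part 5 applies to the uniform law on an interval.

The property special to Gaussian noise is monotonicity in all directions at once.

\begin{thm}\label{thm:rigidity}
(See Section \ref{sect:rigidity}) Suppose $\dim W\geq2$, $\dim W'\geq2$, and $S$ has full support. Fix $\lambda>0$. Then $w\otimes w$ is a Lyapunov weight for every $w\in W$ if and only if $Z$ is Gaussian and independent of $S$.
\end{thm}

Finally, exponential de-noising leads to convergence without passing to a subsequence. As in \cite{LR}, a point $\Sigma$ is \emph{stationary} if $D\cJ(\Sigma)$ vanishes on the tangent space of its rank stratum, that is, if $\Sigma\,D\cJ(\Sigma)=0$.

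\begin{thm}\label{thm:convergence}
(See Section \ref{sect:convergence}) Assume the setting of Theorem \ref{thm:decay}, or that $W=0$ and $\Delta>0$. Suppose $\ip{v}{S}$ has no atoms for any nonzero $v\in W'$. Then $\Sigma(t)$ is bounded. It converges to a stationary point vanishing on $W$ in each of the following cases:
\begin{enumerate}
\item the kernel is Gaussian, and $\E e^{a|S|^2}<\infty$ for some $a>0$;
\item $\cK$ is completely monotone (as for Gaussian and Sobolev kernels), and some subsequential limit of $\Sigma(t)$ is positive definite on $W'$.
\end{enumerate}
\end{thm}

\section{Background: RKHS and long time existence}

\subsection{The minimizer}

Inner products on $L^2$ spaces are linear in the first argument, and $(X',Y')$ is an independent copy of $(X,Y)$. Let $T_U\geq0$ be the integral operator on $L^2(\PP)$ with kernel $K(U(X-X'))$. Let $f_U$ be the minimizer of $I(\cdot,U)$, with coefficient $b_U$ and residual $r_U=Y-f_U(UX)$. The Euler--Lagrange equation gives the standard formulas
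\begin{equation}\label{eqn:EL}
\begin{gathered}
b_U(\omega)=\frac1\lambda\E[r_Ue^{-i\ip{\omega}{UX}}],\qquad r_U=\lambda(T_U+\lambda)^{-1}Y,\\
J(U)=\frac\lambda2\ip{(T_U+\lambda)^{-1}Y}{Y}.
\end{gathered}
\end{equation}
We will also use
\begin{equation}\label{eqn:Q}
Q(U):=\E|Y|^2-2J(U)=\sup_{f\in\cH}\Big\{2\re\E[\bar Yf(UX)]-\E|f(UX)|^2-\lambda\norm f_\cH^2\Big\}.
\end{equation}
At the maximizer, $Q(U)=\re\E[\bar Yf_U(UX)]=\E|f_U(UX)|^2+\lambda\norm{f_U}_\cH^2$. Since $\sup|f|\leq\norm f_\cH$ and $\E|r_U|^2\leq\E|Y|^2$, we have
\begin{equation}\label{eqn:bbounds}
\frac{Q(U)}{1+\lambda}\leq\int|b_U|^2dk\leq\frac{Q(U)}{\lambda},\qquad\sup|b_U|^2\leq\frac{\E|Y|^2}{\lambda^2}.
\end{equation}

\subsection{Long time existence}

\begin{prop}\label{prop:existence}
The function $J$ is $C^2$, with bounded first and second derivatives. For every initial point in $Sym^2_{\geq0}$, the flow (\ref{eqn:flow}) has a unique solution in $Sym^2_{\geq0}$. It exists for all time, depends continuously on the initial data, and has constant rank.
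\end{prop}

\begin{proof}
The function $K$ has bounded continuous derivatives up to order two, and $\E|X-X'|^4<\infty$. By dominated convergence, $U\mapsto T_U$ is $C^2$ in Hilbert--Schmidt norm, with bounded derivatives. The first claim now follows from (\ref{eqn:EL}).

From $\nabla K(x)=2\cK'(|x|^2)x$ we see that $\cK'$ is bounded and continuous on $[0,\infty)$. Differentiating (\ref{eqn:EL}) gives $\nabla J(U)=2U\,D\cJ(\Sigma)$, where
\[
D\cJ(\Sigma)=-\frac1{2\lambda}\E\big[r_U\overline{r'_U}\,\cK'(|X-X'|_\Sigma^2)\,(X-X')\otimes(X-X')\big]
\]
and $r_U'$ is the residual at $(X',Y')$. This is the first variation formula of \cite{LRstatic}, and it is continuous on $Sym^2_{\geq0}$.

The equation $dU/dt=-\frac14\nabla J=-\frac12U\,D\cJ$ has a globally Lipschitz right hand side, and its solutions project to solutions of (\ref{eqn:flow}). Read as a linear equation with time dependent coefficients, it preserves the rank. Conversely, given a solution $\Sigma(t)$ of (\ref{eqn:flow}), solve $dU/dt=-\frac12U\,D\cJ(\Sigma(t))$ with $U(0)=\Sigma(0)^{1/2}$. Then $U^TU$ and $\Sigma$ solve the same linear equation, so they agree. Thus $U$ solves the Lipschitz equation, which gives uniqueness and continuous dependence.
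\end{proof}

Along the flow $J$ decreases, so $Q(U(t))\geq\Delta$. As in \cite[Section 3.5]{LR}, time derivatives of traces are directional derivatives of $J$:
\begin{equation}\label{eqn:evolution}
\frac{d}{dt}\Tr(A\Sigma)=-\frac12\ip{\nabla J(U)}{UA}=\frac12\,\frac{d}{ds}\Big|_{s=0}J(Ue^{-sA}).
\end{equation}

\section{Gradient flow dynamics: de-noising above the threshold}

Li and Ruan bound (\ref{eqn:evolution}) by smoothing $f_U$ with a Gaussian and applying Jensen's inequality. We keep their idea of a test function which compensates for the shrinking of the noise. Our compensating Fourier multiplier need not come from a probability measure, and the inequality $\cD_{\lambda_*}\geq0$ takes the place of Jensen's.

\subsection{A contraction estimate}

Write $\varphi_s(\xi)=\varphi(e^{-sA}\xi)$. Wherever $\varphi_s\neq0$, set
\[
m_s=\varphi/\varphi_s,\qquad H_s(\xi,\eta)=\varphi(\xi-\eta)-m_s(\xi)\overline{m_s(\eta)}\varphi_s(\xi-\eta).
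\]
On $\Omega$ we have $m_0=1$ and $H_0=0$. Since $\partial_s\varphi_s(\xi)=-\varphi_A(e^{-sA}\xi)$,
\begin{equation}\label{eqn:derivatives}
\begin{split}
\partial_s|m_s(\xi)|^2&=-2g(e^{-sA}\xi)|m_s(\xi)|^2,\\
\partial_sH_s(\xi,\eta)&=m_s(\xi)\overline{m_s(\eta)}\,N(e^{-sA}\xi,e^{-sA}\eta).
\end{split}
\end{equation}

\begin{lem}\label{lem:gpositive}
Suppose that for some $\lambda>0$ and some surjection $M$, we have $\cD_\lambda\geq0$ on all test pairs of the form $(M,\beta\circ M)$. Then $g\geq0$ on $\Omega$, and $|\varphi_s(\xi)|$ is non-decreasing in $s$ for every $\xi$. In particular, for $s\geq0$ we have $e^{-sA}\Omega\subset\Omega$ and $|m_s|\leq1$ on $\Omega$.
\end{lem}

\begin{proof}
Let $\beta$ be the indicator of a ball shrinking to $\xi\in\Omega$, and let $p=\int\beta(M\omega)dk$. Then $0<p\to0$, and $\cD_\lambda(M,\beta\circ M)=O(p^2)+(2\lambda g(\xi)+o(1))p$. Hence $g(\xi)\geq0$. The rest follows from $\partial_s\log|\varphi_s(\xi)|=g(e^{-sA}\xi)$, which holds whenever $\varphi_s(\xi)\neq0$.
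\end{proof}

For the rest of this section, $\lambda_*=\lambda_*(A)$ is finite. By the Lemma, $\cD_\lambda$ is non-decreasing in $\lambda$, and by continuity $\cD_{\lambda_*}\geq0$ on all test pairs.

\begin{lem}\label{lem:contraction}
For every surjection $M:V\to W$ and every $b\in L^2(k)$, the function
\[
F(s)=\E\Big|\int m_s(M\omega)b(\omega)e^{i\ip{M\omega}{e^{-sA}Z}}dk\Big|^2+\lambda_*\int|m_s(M\omega)b(\omega)|^2dk
\]
satisfies $F(s)\leq F(0)$ for $s\geq0$.
\end{lem}

\begin{proof}
If $(M,b)$ is a test pair, then so is $(e^{-sA}M,(m_s\circ M)b)$. Expanding the square and using (\ref{eqn:derivatives}),
\[
F'(s)=-\cD_{\lambda_*}\big(e^{-sA}M,(m_s\circ M)b\big)\leq0.
\]
Such $b$ are dense in $L^2(k)$, because $M^{-1}\Omega$ has full measure. As $|m_s|\leq1$, both $F(s)$ and $F(0)$ are continuous in $b\in L^2(k)$.
\end{proof}

\subsection{Monotonicity formula}\label{sect:monotonicity}

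The next Proposition contains Theorem \ref{thm:main}(1). Let $P_W$ be the orthogonal projection onto $W$.

\begin{prop}\label{prop:monotonicity}
Suppose $Z$ is independent of $S$, $Y$ is admissible, and $\lambda\geq\lambda_*$. Then $\frac{d}{dt}\Tr(A\Sigma)\leq0$. If $M=P_WU^T$ is onto $W$, or if $\varphi$ has no zeros, then
\begin{equation}\label{eqn:monotonicity}
\frac{d}{dt}\Tr(A\Sigma)\leq-\frac{\lambda-\lambda_*}{2}\int g(M\omega)|b_U(\omega)|^2dk.
\end{equation}
\end{prop}

\begin{proof}
First let $M$ be onto. Let $f_s\in\cH$ have coefficient $(m_s\circ M)b_U$, so that $f_0=f_U$ and
\[
f_s(Ue^{-sA}X)=\int m_s(M\omega)\,b_U(\omega)e^{i\ip{\omega}{US}}\,e^{i\ip{M\omega}{e^{-sA}Z}}dk.
\]
Since $m_s\varphi_s=\varphi$, the conditional mean of this variable given $S$ does not depend on $s$. As $Y$ is admissible, $\E[\bar Yf_s(Ue^{-sA}X)]$ does not depend on $s$ either.

Now condition on $S$, apply Lemma \ref{lem:contraction} to $b(\omega)=b_U(\omega)e^{i\ip{\omega}{US}}$, and average over $S$. This gives
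\[
\E|f_s(Ue^{-sA}X)|^2+\lambda_*\norm{f_s}_\cH^2\leq\E|f_U(UX)|^2+\lambda_*\norm{f_U}_\cH^2.
\]
Therefore
\[
J(Ue^{-sA})\leq I(f_s,Ue^{-sA})\leq J(U)-\frac{\lambda-\lambda_*}{2}\int\big(1-|m_s(M\omega)|^2\big)|b_U|^2dk.
\]
Divide the difference by $s$ and let $s\to0^+$. Fatou's lemma, (\ref{eqn:derivatives}) and (\ref{eqn:evolution}) yield (\ref{eqn:monotonicity}).

The maps $U$ for which $M$ is onto are dense, and (\ref{eqn:evolution}) is continuous in $U$, so it is non-positive for all $U$. If $\varphi$ has no zeros, then $g(M\omega)|b_U(\omega)|^2$ is continuous in $U$ for each $\omega$. Another use of Fatou's lemma then extends (\ref{eqn:monotonicity}) to all $U$.
\end{proof}

\subsection{Exponential decay}\label{sect:decay}

We now assume the hypotheses of Theorem \ref{thm:decay}. Since $Z$ is centred with identity covariance,
\begin{equation}\label{eqn:gTaylor}
g(\xi)=\ip{A\xi}{\xi}+O(|\xi|^3),\qquad\xi\to0.
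\end{equation}
We write $|M|$ for the Hilbert--Schmidt norm.

\begin{lem}\label{lem:smallset}
Given $R,\epsilon>0$, there is $a>0$ such that for every linear $M:V\to W$ with $0<|M|\leq R$, the set $\{\omega:g(M\omega)<a|M|^2\}$ has $k$-measure at most $\epsilon$.
\end{lem}

\begin{proof}
We first claim that for each $M\neq0$, the closed set $E=\{\omega:g(M\omega)=0\}$ is null. If not, the support $E_1\subset E$ of the measure $1_E\,dk$ has positive measure. For bounded compactly supported $b$, the inequality $\cD_{\lambda_*}(M,b)\geq0$ extends by continuity to non-surjective $M$. Take $b$ supported in $E$ and concentrating at finitely many points of $E_1$. This shows that $N$ is positive semi-definite on $M(E_1)$. Its diagonal $2g$ vanishes there, so $N(\xi,\eta)=0$ for all $\xi,\eta\in M(E_1)$. Dividing (\ref{eqn:N}) by $\varphi(\xi-\eta)$ and taking real parts gives $g(\xi-\eta)=0$. But $M(E_1)$ is uncountable, so it contains distinct points arbitrarily close together. This contradicts (\ref{eqn:gTaylor}) and proves the claim.

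If the Lemma fails, there are $a_n\to0$ and $M_n$ for which the sets have measure greater than $\epsilon$. Passing to a subsequence, $M_n/|M_n|\to\hat M\neq0$ and $|M_n|\to\rho\in[0,R]$. Then $g(M_n\omega)/|M_n|^2$ converges pointwise, to $g(\rho\hat M\omega)/\rho^2$ if $\rho>0$, and to $\ip{A\hat M\omega}{\hat M\omega}$ if $\rho=0$. Either limit is positive almost everywhere. So the measures of the sets tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
For $M=P_WU(t)^T$, the quantity $|M|^2=\Tr(P_W\Sigma)$ is comparable to $\Tr(A\Sigma)$, with constants depending on $A$. By monotonicity, $|M|\leq R$ for all time, where $R$ depends only on $A$ and $\Tr(A\Sigma(0))$. Apply Lemma \ref{lem:smallset} with
\[
\epsilon=\frac{\lambda^2\Delta}{2(1+\lambda)\E|Y|^2}.
\]
By (\ref{eqn:bbounds}), we have $\int|b_U|^2dk\geq\Delta/(1+\lambda)$, and the exceptional set contributes at most $\Delta/(2(1+\lambda))$ to this integral. Hence
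\[
\int g(M\omega)|b_U|^2dk\geq\frac{a\Delta}{2(1+\lambda)}|M|^2,
\]
which is also true when $M=0$. Insert this in (\ref{eqn:monotonicity}) and integrate in time.
\end{proof}

\begin{rmk}\label{rmk:rate}
For Gaussian noise the rate can be made explicit. Suppose the one-dimensional marginal of $k$ has density at most $k_1$. For a unit vector $e$, put $D^2=\int\ip{\omega}{e}^2|b_U|^2dk$. Cauchy--Schwarz with the weight $\ip{\omega}{e}^2+D^2/\norm{f_U}_\cH^2$, as in Carlson's inequality, gives
\[
\frac{Q(U)^2}{\E|Y|^2}\leq\Big(\int|b_U|dk\Big)^2\leq2\pi k_1\norm{f_U}_\cH D.
\]
Combine this with $\norm{f_U}_\cH^2\leq Q(U)/\lambda$, and use (\ref{eqn:monotonicity}) with $A=w\otimes w$ and $e$ parallel to $Uw$. For all $w\in W$ we obtain
\[
|w|^2_{\Sigma(t)}\leq|w|^2_{\Sigma(0)}\exp\Big(-\frac{\lambda^2\Delta^3\,t}{8\pi^2k_1^2(\E|Y|^2)^2}\Big).
\]
\end{rmk}

\section{Necessity of the threshold}\label{sect:necessity}

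In this Section we prove Theorem \ref{thm:main}(2) and Theorem \ref{thm:rigidity}. We assume that $S$ has full support, and fix a nonzero subspace $W_0\subset W$ with $\dim W_0\leq\dim W'$. \emph{Here $Z$ denotes the $W_0$-component of $X$}, and $\varphi,\Omega,N,\cD_\lambda$ are defined with $W_0$ in place of $W$. For Theorem \ref{thm:main}(2) one takes $W_0=W$.

Let $A$ be a Lyapunov weight which vanishes on $W_0^\perp$. By (\ref{eqn:evolution}), $\ip{\nabla J(U)}{UA}\geq0$ for every $U$. Integrating along $s\mapsto Ue^{-sA}$, we find that for every admissible $Y$,
\begin{equation}\label{eqn:Qmonotone}
Q(Ue^{-sA})\geq Q(U),\qquad U\in\End(V),\ s\geq0.
\end{equation}

\subsection{Independence and reduction to the noise}

\begin{lem}\label{lem:independence}
If $A$ is positive definite on $W_0$, then $Z$ is independent of $S$.
\end{lem}

\begin{proof}
Take $Y=e^{i\ip vS}-\E e^{i\ip vS}$ with $v\in W'$. As $\E Y=0$, we have $Q(0)=0$. Put $U=P_{W_0}$ in (\ref{eqn:Qmonotone}) and let $s\to\infty$. Then $Q(U)=0$, so $f_U=0$ and $r_U=Y$. By (\ref{eqn:EL}), $\E[Ye^{-i\ip\omega Z}]=0$ for all $\omega$. Thus the joint characteristic function of $(Z,S)$ factorizes.
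\end{proof}

From now on we assume that $Z$ is independent of $S$. Fix a surjection $M:V\to W_0$, and let $\kappa$ be the image of the measure $dk$ under $M$.

The density of $\kappa$ is bounded below by a positive constant on each compact set. Indeed, $n=\dim\ker M\geq1$. After a linear change of coordinates the density is a constant multiple of $\int_{|\xi|}^\infty k(\rho)(\rho^2-|\xi|^2)^{n/2-1}\rho\,d\rho$, where $k(\rho)$ is the radial profile. For $|\xi|\leq R$ it suffices to integrate over $[R+1,R+2]$.

For $\beta\in L^2(\kappa)$ put $h_\beta(z)=\int\beta(\xi)e^{i\ip\xi z}d\kappa$. Define operators $\Phi_s\geq0$ on $L^2(\kappa)$ by
\[
(\Phi_s\beta)(\eta)=\int\varphi_s(\xi-\eta)\beta(\xi)d\kappa(\xi),\qquad\text{so that}\quad\ip{\Phi_s\beta}{\beta}=\E|h_\beta(e^{-sA}Z)|^2.
\]
We eliminate the signal by scaling it down, while concentrating the response on rare events.

\begin{lem}\label{lem:reduction}
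For all $v\in L^2(\kappa)$ and $s\geq0$,
\[
q_s(v):=\ip{(\Phi_s+\lambda)^{-1}(\bar\varphi_sv)}{\bar\varphi_sv}\geq q_0(v).
\]
\end{lem}

\begin{proof}
By density we may take $v(\xi)=\sum_jc_je^{-i\ip{\xi}{x_j}}$, a finite sum with $x_j\in W_0$. Choose a linear surjection $\Pi:W'\to W_0$. For $\epsilon>0$ the events $E_j=\{|\epsilon\Pi S-x_j|<\epsilon\}$ have positive probability. Set
\[
Y_\epsilon=\sum_j\frac{c_j1_{E_j}}{\PP(E_j)},\qquad U_\epsilon=M^T(P_{W_0}+\epsilon\Pi P_{W'}).
\]
Then $Y_\epsilon$ is admissible, and $U_\epsilon e^{-sA}X=M^T(e^{-sA}Z+\epsilon\Pi S)$.

If $f$ has coefficient $b$, then $f(M^Tz)=h_\beta(z)$, where $\beta\circ M$ is the orthogonal projection of $b$ onto the functions of $M\omega$. So in the supremum (\ref{eqn:Q}) for $Q(U_\epsilon e^{-sA})$ we need only consider $b=\beta\circ M$.

The functions $h_\beta$ with $\norm\beta\leq1$ are uniformly bounded and uniformly Lipschitz. Hence, as $\epsilon\to0$, uniformly for such $\beta$,
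\begin{align*}
\E[\bar Y_\epsilon\,h_\beta(e^{-sA}Z+\epsilon\Pi S)]&\to\sum_j\bar c_j\,\E h_\beta(e^{-sA}Z+x_j)=\ip{\beta}{\bar\varphi_sv},\\
\E|h_\beta(e^{-sA}Z+\epsilon\Pi S)|^2&\to\ip{\Phi_s\beta}{\beta}.
\end{align*}
Thus the linear and quadratic terms of (\ref{eqn:Q}) converge in norm. Since $\lambda>0$, the value $Q(U_\epsilon e^{-sA})$ for the response $Y_\epsilon$ tends to $q_s(v)$. Now apply (\ref{eqn:Qmonotone}).
\end{proof}

\subsection{Zeros of the characteristic function}

To invert the inequality of Lemma \ref{lem:reduction}, we need multiplication by $\bar\varphi_s$ to have dense range. This is itself forced by the inequality.

\begin{lem}\label{lem:zeros}
If $A$ is positive definite on $W_0$, then $\varphi\neq0$ almost everywhere.
\end{lem}

\begin{proof}
\emph{Step 1: a one-sided bound on $\psi$.} The family $\Phi_s$ is differentiable in Hilbert--Schmidt norm, because $|\varphi_A(\xi)|\leq C|\xi|$ and $\kappa$ has a second moment. Let $u$ be bounded with compact support in $\Omega$, and take $v=u/\bar\varphi$. Writing $R=(\Phi_0+\lambda)^{-1}$, Lemma \ref{lem:reduction} gives
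\[
0\leq\frac{d}{ds}\Big|_{s=0}q_s(v)=-2\re\ip{\bar\psi u}{Ru}-\ip{\dot\Phi_0Ru}{Ru}.
\]
With $\Gamma=1-\lambda R$, there is therefore a constant $C$ independent of $u$ such that
\begin{equation}\label{eqn:semibounded}
\re\ip{\bar\psi u}{u-\Gamma u}\leq C\norm u^2.
\end{equation}

\emph{Step 2: the kernel of $\Gamma$.} Let $\iota:L^2(\kappa)\to L^2(\PP)$ be the contraction $\beta\mapsto h_\beta(Z)$. Then $\Phi_0=\iota^*\iota$ and $\Gamma=\iota^*(\iota\iota^*+\lambda)^{-1}\iota$. With $e_\xi=e^{i\ip\xi Z}$, this reads
\[
(\Gamma u)(\eta)=\int\gamma(\eta,\xi)u(\xi)d\kappa(\xi),\qquad\gamma(\eta,\xi)=\ip{(\iota\iota^*+\lambda)^{-1}e_\xi}{e_\eta}.
\]
We have $|\gamma|\leq1/\lambda$, $\gamma(\xi,\xi)\geq1/(1+\lambda)$, and $|\gamma(\eta,\xi)-\gamma(\xi,\xi)|\leq|\xi-\eta|/\lambda$. So if $D$ is any open ball of radius $\lambda/(4+4\lambda)$, then $\re\gamma\geq1/(2+2\lambda)$ on $D\times D$.

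\emph{Step 3: local integrability of $\psi$.} Suppose such a ball $D$ meets $\Omega$. Fix a closed ball $E_0\subset D\cap\Omega$ and a number $t\geq1$ with
\[
\frac{t\,\kappa(E_0)}{2+2\lambda}\geq2+\frac1\lambda.
\]
Let $E$ be any compact subset of $(D\cap\Omega)\setminus E_0$. Define $u=t$ on $E_0$ and $u=0$ outside $E_0\cup E$. On $E$ choose $u$ with $|u|=1$ and $\bar\psi u=-|\psi|$. By Step 2, $\re\Gamma u\geq2$ on $D$. So on $E$ the integrand on the left of (\ref{eqn:semibounded}) is
\[
|\psi|\,\re(\Gamma u-u)\geq|\psi|.
\]
The integral over $E_0$ and the right side of (\ref{eqn:semibounded}) are bounded independently of $E$, since $|u|\leq t$. Thus $\int_{D\cap\Omega}|\psi|d\kappa<\infty$. By the lower bound on the density of $\kappa$, the function $|\psi|1_\Omega$ is locally Lebesgue integrable on all of $W_0$.

\emph{Step 4: conclusion.} By Fubini, for almost every $\xi$ the function $s\mapsto(|\psi|1_\Omega)(e^{-sA}\xi)$ is locally integrable on $[0,\infty)$. Fix such a $\xi$. Since $e^{-sA}\xi\to0$, we have $\varphi_s(\xi)\neq0$ for large $s$. If $s\mapsto\varphi_s(\xi)$ had a zero in $[0,\infty)$, it would have a last one, $s_0$. On $(s_0,s_0+1]$ the derivative of $\log|\varphi_s(\xi)|$ is $g(e^{-sA}\xi)$, which is integrable. This is incompatible with $\varphi_{s_0}(\xi)=0$. Hence $\varphi(\xi)\neq0$.
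\end{proof}

\subsection{Duality}

The following argument is the usual proof of Douglas's factorization lemma \cite{Douglas}, applied to our quadratic forms. It does not need $A$ to be positive definite.

\begin{lem}\label{lem:duality}
If $\varphi\neq0$ almost everywhere, then $\cD_\lambda(M,b)\geq0$ for every test pair.
\end{lem}

\begin{proof}
Let $\beta$ be bounded with compact support in $\Omega$. For small $s\geq0$, the function $m_s\beta$ is well defined and bounded. By Cauchy--Schwarz and Lemma \ref{lem:reduction}, for all $v\in L^2(\kappa)$,
\begin{align*}
|\ip{m_s\beta}{\bar\varphi_sv}|^2=|\ip{\beta}{\bar\varphi v}|^2&\leq\ip{(\Phi_0+\lambda)\beta}{\beta}\,q_0(v)\\
&\leq\ip{(\Phi_0+\lambda)\beta}{\beta}\,q_s(v).
\end{align*}
The functions $\bar\varphi_sv$ are dense in $L^2(\kappa)$. Letting them tend to $(\Phi_s+\lambda)(m_s\beta)$ gives
\[
\ip{(\Phi_s+\lambda)(m_s\beta)}{m_s\beta}\leq\ip{(\Phi_0+\lambda)\beta}{\beta}.
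\]
Equality holds at $s=0$, where by (\ref{eqn:derivatives}) the left side has derivative $-\cD_\lambda(M,\beta\circ M)$. Hence $\cD_\lambda(M,\beta\circ M)\geq0$, and Lemma \ref{lem:gpositive} gives $g\geq0$.

For a general test pair $(M,b)$, let $\beta\circ M$ be the conditional mean of $b$ given $M\omega$. Replacing $b$ by $\beta\circ M$ leaves the first term of $\cD_\lambda$ unchanged. It does not increase the second, since $g\geq0$. As $M$ was arbitrary, the Lemma follows.
\end{proof}

Lemmas \ref{lem:independence}, \ref{lem:zeros} and \ref{lem:duality}, with $W_0=W$, prove Theorem \ref{thm:main}(2).

\subsection{Characterization of Gaussian noise}\label{sect:rigidity}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
The `if' direction is the theorem of Li and Ruan, which under our assumptions follows from Theorems \ref{thm:main}(1) and \ref{thm:values}(1). For the converse, it is enough to show that the component $Z$ in each two-dimensional subspace $W_0\subset W$ is Gaussian and independent of $S$.

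Sums of Lyapunov weights are Lyapunov weights, so $P_{W_0}$ is one. By Lemmas \ref{lem:independence} and \ref{lem:zeros}, $Z$ is independent of $S$ and $\varphi\neq0$ almost everywhere. Fix an open disc $D$ centred at $0$ with $2D\subset\Omega$.

Choose any orthonormal basis $e_1,e_2$ of $W_0$, and take $A=e_1\otimes e_1$. Then $\cD_\lambda\geq0$ by Lemma \ref{lem:duality}. The function $\psi=\xi_1\partial_1\log\varphi$ vanishes on the axis $\{\xi_1=0\}$, and $N$ vanishes when both arguments are on this axis. Since $g$ is $C^1$, non-negative, and zero on the axis, we have $g=o(|\xi_1|)$ locally uniformly in $D$.

Let $\chi$ be continuous with compact support in $\{y:(0,y)\in D\}$. For small $\delta>0$ define $\beta_\delta$ by
\[
\beta_\delta\,d\kappa=\delta^{-1}1_{\{0<\xi_1<\delta\}}\chi(\xi_2)\,d\xi.
\]
Then $\sup|\beta_\delta|=O(1/\delta)$ and $\int|\beta_\delta|d\kappa=O(1)$, so $\int g|\beta_\delta|^2d\kappa\to0$. Let $\beta$ be bounded with compact support in $D$, and let $t\in\C$. Sending $\delta\to0$ in $\cD_\lambda(M,(\beta+t\beta_\delta)\circ M)\geq0$, the terms quadratic in $t$ disappear, and
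\[
\cD_\lambda(M,\beta\circ M)+2\re\Big(\bar t\iint N(\xi,(0,y))\beta(\xi)\overline{\chi(y)}\,d\kappa(\xi)\,dy\Big)\geq0.
\]
As $t$, $\beta$ and $\chi$ are arbitrary, $N(\xi,(0,y))=0$ whenever $\xi,(0,y)\in D$. By (\ref{eqn:N}) this means $\psi(\xi_1,\xi_2-y)=\psi(\xi)$. Hence $\partial_1\partial_2\log\varphi=0$ on $D$.

This holds in every orthonormal basis, so the Hessian of $\log\varphi$ on $D$ is a scalar function $h$ times the identity. Then $\partial_1h=\partial_1\partial_2^2\log\varphi=0$, and likewise $\partial_2h=0$. Thus $\varphi(\xi)=e^{-|\xi|^2/2}$ near $0$. So $Z$ has all the moments of a Gaussian, and these determine its law.
\end{proof}

\section{Computing the threshold}\label{sect:values}

In this Section we prove Theorem \ref{thm:values}. Part 5 is contained in Lemma \ref{lem:gpositive}.

Note that $\lambda_*(I_W)$ is unchanged if $Z$ is replaced by $TZ+a$ with $T$ invertible. The effect on $\cD_\lambda$ is only to replace the test pair $(M,b)$ by $(T^TM,e^{i\ip{a}{M\omega}}b)$. So in parts 2 and 3 we need not normalize the mean or the covariance.

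\subsection{Self-decomposable noise}

We prove part 1. If $\lambda_*=0$, then $\cD_0\geq0$. Concentrating $b$ near finitely many points shows that $N$ is positive semi-definite on $\Omega$. Conversely, if $N$ is positive semi-definite, then $g\geq0$ and both terms of $\cD_\lambda$ are non-negative.

Suppose $Z$ is self-decomposable and $A=I_W$, or $Z$ is Gaussian and $A\geq0$. In both cases $\varphi$ has no zeros, and $Z$ has the law of an independent sum $e^{-sA}Z+R_s$. Then $m_s$ is the characteristic function of $R_s$, and
\[
H_s(\xi,\eta)=\varphi_s(\xi-\eta)\big(m_s(\xi-\eta)-m_s(\xi)\overline{m_s(\eta)}\big).
\]
The second factor is the covariance of $e^{i\ip{\xi}{R_s}}$ and $e^{i\ip{\eta}{R_s}}$. By the Schur product theorem $H_s$ is positive semi-definite, and so is $N=\lim_{s\to0^+}H_s/s$.

\subsection{Noise which is not infinitely divisible}

We prove part 2, using a signed L\'evy measure as in \cite{LPS}. Let $\alpha=\log2$, and take the independent sum
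\[
Z=\sqrt2\,G+L+B.
\]
Here $G$ is standard Gaussian, $L$ has density $\frac\alpha2e^{-\alpha|x|}$, and $B$ is Bernoulli with $\PP(B=1)=\frac15$. Expanding $\log(1+e^{i\xi}/4)$ gives
\begin{gather*}
\log\varphi(\xi)=-\xi^2+\int(e^{i\xi y}-1)\,d\nu(y),\qquad\nu=\nu_L+\nu_B,\\
d\nu_L=\frac{e^{-\alpha|y|}}{|y|}dy,\qquad\nu_B=\sum_{n\geq1}\frac{(-1)^{n-1}}{n4^n}\delta_n.
\end{gather*}
Thus $-(\log\varphi)''$ is the Fourier transform of $2\delta_0+y^2\nu$, which has a negative atom at $2$. For an infinitely divisible law of finite variance, the L\'evy--Khintchine formula makes this measure positive. So $Z$ is not infinitely divisible.

With $\psi=\xi\varphi'/\varphi$, we compute
\[
\psi(\xi-\eta)-\psi(\xi)-\overline{\psi(\eta)}=4\xi\eta+\int y\,\partial_y\big[(e^{i\xi y}-1)(e^{-i\eta y}-1)\big]d\nu(y).
\]
Let $h(z)=\sum_jc_je^{i\xi_jz}$ and $F(y)=\E|h(Z+y)-h(Z)|^2$. Multiplying by $\varphi(\xi-\eta)$ and summing, we get
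\begin{equation}\label{eqn:dirichlet}
\sum_{j,l}c_j\bar c_lN(\xi_j,\xi_l)=4\,\E|h'(Z)|^2+\int yF'(y)\,d\nu(y).
\end{equation}
Integration by parts shows that $\nu_L$ contributes $\alpha\int e^{-\alpha|y|}F(y)dy\geq0$.

The density $p$ of $Z$ inherits the bound $p(x-y)\leq e^{\alpha|y|}p(x)$ from $L$. Hence $\E|h'(Z+y)|^2\leq e^{\alpha|y|}\E|h'(Z)|^2$, and so $F(y)\leq y^2e^{\alpha|y|}\E|h'(Z)|^2$. By Cauchy--Schwarz,
\[
|yF'(y)|\leq2y^2e^{\alpha|y|}\,\E|h'(Z)|^2.
\]
The contribution of $\nu_B$ is therefore at most $2\sum_nn2^{-n}\,\E|h'(Z)|^2=4\,\E|h'(Z)|^2$ in absolute value. So (\ref{eqn:dirichlet}) is non-negative, and $\lambda_*(I_W)=0$ by part 1.

\subsection{Contaminated Gaussian noise}

We prove part 3. We have $\log\varphi=-\frac12|\xi|^2+\ell$, where $\ell=\log(1-\epsilon+\epsilon\hat\mu)$ and $\hat\mu$ is the characteristic function of $\mu$. The argument of this logarithm has real part at least $1-2\epsilon$. For unit vectors $e,e'$, it follows that
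\[
|\partial_e\partial_{e'}\ell|\leq\frac{\epsilon\tau^2}{1-2\epsilon}+\frac{\epsilon^2\tau^2}{(1-2\epsilon)^2}=\theta.
\]
As $\re\nabla\ell(0)=0$, this gives $g(\xi)\geq(1-\theta)|\xi|^2$. Using $\overline{\psi(\eta)}=\psi(-\eta)$, we also have
\[
\frac{N(\xi,\eta)}{\varphi(\xi-\eta)}=2\ip\xi\eta+\ip{\xi}{\nabla\ell(\xi-\eta)-\nabla\ell(\xi)}-\ip{\eta}{\nabla\ell(\xi-\eta)-\nabla\ell(-\eta)}.
\]
So $N$ differs from the positive semi-definite kernel $2\ip\xi\eta\varphi(\xi-\eta)$ by at most $2\theta|\xi||\eta|$. Therefore
\[
\cD_\lambda(M,b)\geq-2\theta\Big(\int|M\omega||b|\,dk\Big)^2+2\lambda(1-\theta)\int|M\omega|^2|b|^2dk.
\]
By Cauchy--Schwarz this is non-negative when $\lambda\geq\theta/(1-\theta)$.

\begin{rmk}
Only the Hessian bound on $\ell$ was used. If every coordinate of $G$ is contaminated independently, each with parameters $\epsilon$ and $\tau$, then the Hessian is diagonal. The same bound on $\lambda_*(I_W)$ then holds, whatever the number of noise variables.
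\end{rmk}

\subsection{Light tailed noise}

We prove part 4. Suppose $\lambda_*(A)=0$, with $A$ positive definite and $\E e^{a|Z|^2}<\infty$. By part 1 and (\ref{eqn:derivatives}), $H_s$ is positive semi-definite on $\Omega$ for $s\geq0$. Multiplying by $\varphi_s(\xi)\overline{\varphi_s(\eta)}$ and using the density of $\Omega$, we see that
\[
\tilde H_s(\xi,\eta)=\varphi_s(\xi)\varphi_s(-\eta)\varphi(\xi-\eta)-\varphi(\xi)\varphi(-\eta)\varphi_s(\xi-\eta)
\]
is positive semi-definite on $W$.

The function $\varphi$ is entire of order at most two, so $\tilde H_s$ is entire. Its Taylor coefficients at the origin form a positive semi-definite matrix, because derivatives are limits of finite differences. Hence $\tilde H_s(\zeta,\bar\zeta)\geq0$ for every complex vector $\zeta$, that is,
\[
|\varphi_s(\zeta)|^2\varphi(\zeta-\bar\zeta)\geq|\varphi(\zeta)|^2\varphi_s(\zeta-\bar\zeta).
\]
Here $\varphi_s(\zeta-\bar\zeta)>0$. So if $\varphi(\zeta_0)=0$, then $\varphi(e^{sA}\zeta_0)=0$ for all $s\geq0$, and by analyticity for all $s\in\R$. Letting $s\to-\infty$ contradicts $\varphi(0)=1$. Thus $\varphi$ has no complex zeros. By Hadamard's factorization theorem, its restriction to each line through $0$ is the exponential of a quadratic polynomial. So $Z$ is Gaussian.

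\section{Convergence to a stationary point}\label{sect:convergence}

In this Section we prove Theorem \ref{thm:convergence}. Write $U=(U_W,U')$ for the restrictions of $U$ to $W$ and $W'$. By Theorem \ref{thm:decay}, $|U_W(t)|\leq Ce^{-ct/2}$.

\emph{Boundedness.} Suppose $U_n=U(t_n)$ has $|U_n|\to\infty$. Along a subsequence, $U_n/|U_n|$ tends to a nonzero map $\hat U$ vanishing on $W$. The hypothesis on atoms gives $\hat U(X-X')\neq0$ almost surely, so $|U_n(X-X')|\to\infty$ almost surely. Since $K$ vanishes at infinity, $T_{U_n}\to0$ in Hilbert--Schmidt norm. Then $Q(U_n)\to0$ by (\ref{eqn:EL}), which contradicts $Q(U_n)\geq\Delta$.

\emph{Analyticity.} The noise may have heavy tails, so we work with $J_0(U')=J(0,U')$, which involves only the signal. Let $U'_\infty$ be a subsequential limit of $U'(t)$, chosen to be injective in case 2. For complex $U'$ near $U'_\infty$, consider the quadratic form $x^TU'^TU'x$ on $W'$.

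In case 1, its real part is at least $-\epsilon|x|^2$, where $\epsilon$ is as small as we wish on a small enough neighbourhood. By the exponential moment, the kernel of $T_{(0,U')}$ is then dominated by a fixed function in $L^2(\PP\otimes\PP)$. In case 2, the real part is positive for $x\neq0$. By Bernstein's theorem $\cK$ is holomorphic and bounded by one on the right half plane, so the kernel is again dominated. In both cases $T_{(0,U')}$ is holomorphic in $U'$. By (\ref{eqn:EL}), $J_0$ is real analytic near $U'_\infty$.

Put $J_\infty=J_0(U'_\infty)=\lim_{t\to\infty}J(U(t))$. The \L ojasiewicz inequality \cite{Loj} provides $\vartheta\in[\frac12,1)$, a constant $C$, and a neighbourhood $O$ of $U'_\infty$ on which $|J_0-J_\infty|^\vartheta\leq C|\nabla J_0|$.

\emph{Finite length.} We follow the standard argument for asymptotically autonomous gradient flows; see \cite{HT}. Since $\nabla J$ is Lipschitz,
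\[
\frac{dU'}{dt}=-\frac14\nabla J_0(U')+O(e^{-ct/2}).
\]
Let $p(t)=|\nabla J_0(U'(t))|$ and $\mathcal E(t)=J_0(U'(t))-J_\infty+C_1e^{-ct}$. For large $C_1$, Young's inequality gives
\[
\frac{d\mathcal E}{dt}\leq-\frac18p^2-e^{-ct}.
\]
As $\mathcal E(t)\to0$, we have $\mathcal E>0$. While $U'(t)\in O$, we also have $\mathcal E^\vartheta\leq C(p+e^{-ct/2})$, and therefore
\[
\Big|\frac{dU'}{dt}\Big|\leq C(p+e^{-ct/2})\leq-C_2\frac{d}{dt}\mathcal E^{1-\vartheta}.
\]
Choose $t_0$ for which $O$ contains the closed ball about $U'(t_0)$ of radius $C_2\mathcal E(t_0)^{1-\vartheta}$. Then $U'(t)$ cannot leave $O$ after time $t_0$, and its path has finite length. Thus $U(t)\to(0,U'_\infty)$. The limit is a zero of $\nabla J=2U\,D\cJ$, so $\Sigma(t)$ converges to a stationary point vanishing on $W$.

\section*{Postscript: comparison with earlier work}

\subsection*{Related results}

The closest result is the Gaussian theorem of Li and Ruan \cite{LR}. Ruan, Liu and Jordan \cite{RLJ} adapted it to diagonal $U$ and to kernels without rotational symmetry, showing that stationary points with nonzero predictor discard Gaussian noise coordinates. Chen, Li, Liu and Ruan \cite{CLLR} allow arbitrary independent noise, and study global minimizers and the growth of $\cJ$ near them. Jordan, Liu and Ruan \cite{JLR} treat bounded independent noise for projected flows with diagonal weights. Their theorems concern either a linear loss, or ridge regression with an $\ell_1$-type kernel started at zero. Theorem \ref{thm:main} concerns all initial data for the matrix flow, and gives an exact condition on the noise.

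The gap between self-decomposability and $\lambda_*(I_W)=0$ has an analogue in information theory. Self-decomposability says that the channel $x\mapsto x+Z$ is an additive degradation of $x\mapsto x+e^{-s}Z$. Positivity of $N$ is a weaker, quadratic comparison, similar to the $\chi^2$ description of the `less noisy' order by Makur and Polyanskiy \cite{MP}.

Huang, Labarri\`ere, De Vito, Poggio and Rosasco \cite{HKRR} used the \L ojasiewicz method for finite sample, constrained versions of this model with analytic kernels. For the population flow, $J$ is not known to be analytic at degenerate $U$ when the noise has heavy tails. Theorem \ref{thm:decay} is what lets us avoid this difficulty.

\subsection*{Open problems}

\begin{itemize}
\item Theorem \ref{thm:main}(2) uses a signal with full support and $\dim W'\geq\dim W$. Can the threshold be lower for a fixed signal of smaller dimension, or of bounded support?
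\item For $\lambda<\lambda_*(A)$ we have shown that monotonicity fails for some response and some initial data. For which noise laws does $\Sigma(t)$ still tend to zero on $W$ whenever $\Delta>0$?
\item Does exponential decay persist at $\lambda=\lambda_*(A)>0$?
\end{itemize}

\end{document}
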